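# A Short Proof of the Step Size Theorem for Directional Fibers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Katz and Reggia locate fixed points of recurrent neural networks by following curves called directional fibers. Their main theorem certifies each Newton-based step along such a curve. We give a short, self-contained proof in which existence, uniqueness, convergence, and continuity all follow from one contraction estimate. We assume that the vector field is differentiable and that its Jacobian is continuous at the current point. This is less than the original argument uses, and an example shows that differentiability alone is not enough. For Lipschitz Jacobians, including those of tanh networks, we also give a step size in closed form.**

***Index Terms*— Contraction mappings, directional fibers, Newton's method, numerical path following, recurrent neural networks.**

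## I. Introduction

Many nonlinear equations can be solved by following a curve that passes through their solutions. Katz and Reggia [1] applied this strategy to the fixed points of recurrent neural networks (RNNs), using curves that they named *directional fibers*. Such a traversal is reliable only if every numerical step converges and stays on the same piece of the curve. Their main result [1, Th. 1] provides this guarantee.

Several routes to the result are available. The argument sketched in [1], and developed for RNNs in [2], tracks consecutive Newton iterates through a quadratic recurrence. For Lipschitz Jacobians, one can appeal to Kantorovich's theorem, whose simplified proofs compare the iteration with a scalar one [3], [4]. Bartle [5] and Keller [6] treat less regular maps. Dickson *et al.* [7] analyze the same update, known as pseudo-arclength continuation, by citing the implicit function theorem and a local convergence theorem for Newton's method. The closest elementary treatment we know is that of Ramm [8]. He obtains a solution from a contraction, and then proves a separate convergence theorem on a ball centered at a solution.

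Here, we show that no separate analysis of Newton's method is needed. Freezing the Jacobian at *any* point of a small ball gives a contraction of that ball. All of these contractions have the same fixed point, and each Newton iteration applies one of them. So the estimate that produces the solution also halves the Newton error.

We first state the theorem in general terms, then give explicit constants and apply them to RNNs. Finally, we compare the proof with earlier ones. Appendix A contains the entire proof of the theorem and does not depend on the other appendices.

## II. Theoretical Setting

### A. Notation

We follow the notation of [1]. The prefix $D$ denotes a Jacobian, $[A,B]$ and $[A;B]$ denote horizontal and vertical concatenation, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We write $e=[\mathbf 0;1]\in\mathbb R^{N+1}$. All balls are closed.

We use the *mean value inequality*: if a differentiable map $T$ satisfies $\|DT\|\le\kappa$ on a convex set, then $\|T(x)-T(y)\|\le\kappa\|x-y\|$ on that set. This does not require $DT$ to be continuous.

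### B. Directional Fibers

Let $f:\mathbb R^N\to\mathbb R^N$ be differentiable, and fix a nonzero $c\in\mathbb R^N$. For $x=(v,\alpha)\in\mathbb R^{N+1}$, set

$$F(x)=f(v)-\alpha c,\qquad \Gamma=\{x:F(x)=\mathbf 0\}. \tag{1}$$

The set $\Gamma$ is the directional fiber of $c$. Its points with $\alpha=0$ give the fixed points of the system $\Delta v=f(v)$. The direction $c$ is *regular* if $DF=[Df,-c]$ has rank $N$ everywhere on $\Gamma$.

### C. Certified Update

Let $c$ be regular, let $x^{(0)}=(v^{(0)},\alpha^{(0)})\in\Gamma$, and let $z$ be a unit vector spanning the null space of $DF(x^{(0)})$. Define

$$G(x)=[F(x);\ z^T(x-x^{(0)})]. \tag{2}$$

A step of size $\theta$ solves $G(x)=\theta e$ with the Newton iteration

$$y_0=x^{(0)},\qquad y_{n+1}=y_n-DG(y_n)^{-1}\bigl(G(y_n)-\theta e\bigr). \tag{3}$$

*Theorem 1:* Let $c$ be regular, let $x^{(0)}\in\Gamma$, and suppose that $Df$ is continuous at $v^{(0)}$. Then there are a ball $\mathcal U^*$ centered at $x^{(0)}$ and a number $\theta^*>0$ with the following properties.

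1. For every $\theta\in[0,\theta^*]$, the equation $G(x)=\theta e$ has exactly one solution $x^{(\theta)}$ in $\mathcal U^*$.
2. For every such $\theta$, the iteration (3) is well defined and converges to $x^{(\theta)}$.
3. The map $\theta\mapsto x^{(\theta)}$ is a continuous bijection from $[0,\theta^*]$ onto $\{x\in\Gamma\cap\mathcal U^*:0\le z^T(x-x^{(0)})\le\theta^*\}$.

The proof in Appendix A also shows that any seed in $\mathcal U^*$ works, and that each iteration at least halves the error. It gives the orientation guarantee discussed in [1] as well. At any $x\in\Gamma\cap\mathcal U^*$, the vector $w=DG(x)^{-1}e$ satisfies $DF(x)w=\mathbf 0$ and $z^Tw=1$, so the tangent never becomes orthogonal to $z$ during a step.

The stated standing assumption in [1] is that $f$ is differentiable, but the proof there also uses continuity of $DG$ and a second-order Taylor remainder. Theorem 1 retains only continuity at one point. The following proposition, proved in Appendix C, shows that this last hypothesis cannot simply be deleted.

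*Proposition 1:* There are a differentiable $f$, a regular $c$, and a point $x^{(0)}\in\Gamma$ for which (3) breaks down, before reaching a solution, for arbitrarily small $\theta>0$.

### D. Explicit Step Sizes

A traversal routine needs numerical values for $\mathcal U^*$ and $\theta^*$. Let $s>0$ be the least of the $N$ singular values of $DF(x^{(0)})$. Appendix B proves the following constructions.

*Proposition 2:* Let $c$ be regular and let $x^{(0)}\in\Gamma$. Properties 1–3 of Theorem 1 hold in each of the following cases.

a) $\mathcal U^*$ has radius $r>0$, the bound $\|DF(x)-DF(x^{(0)})\|\le s/5$ holds on $\mathcal U^*$, and $\theta^*=r/4$.

b) For some $L>0$, $\mathcal U^*$ has radius $3s/(4L)$, $DF$ is $L$-Lipschitz on $\mathcal U^*$, and

$$\theta^*=\frac{3s}{5L}. \tag{4}$$

In case b), the convergence is quadratic: $\|y_{n+1}-x^{(\theta)}\|\le(2L/s)\|y_n-x^{(\theta)}\|^2$.

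## III. Application to Recurrent Neural Networks

The networks in [1] have $f(v)=\sigma(Wv)-v$, where $\sigma=\tanh$ acts coordinatewise. Hence,

$$Df(v)-Df(u)=\operatorname{diag}\bigl(\sigma'(Wv)-\sigma'(Wu)\bigr)W.$$

Since $|\sigma''|=2|\sigma|(1-\sigma^2)\le4/(3\sqrt3)$, the Jacobian $DF$ is globally Lipschitz with constant

$$L=\frac{4}{3\sqrt3}\,\|W\|\max_i\|W_{i,:}\|,$$

where $W_{i,:}$ is the $i$th row of $W$. For any $W\ne0$ and any regular $c$, Proposition 2 therefore certifies the step size

$$\theta^*=\frac{9\sqrt3\,s}{20\,\|W\|\max_i\|W_{i,:}\|}. \tag{5}$$

Only $s$ changes along the fiber, and no optimization over neighborhoods is needed. The matrix $W$ may be singular, whereas the derivation in [2] requires it to be invertible [1, Sec. III-B].

## IV. Discussion

We have derived all parts of Theorem 1 from one family of contractions on one ball. The savings over earlier routes are as follows.

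- The proof in [1] uses a Taylor recurrence, a doubly exponential bound, a geometric series, and an induction that keeps the iterates in the neighborhood. It then checks that the limit is a solution, and applies Taylor's theorem again for uniqueness and continuity. Appendix A replaces all of this with (8) and its immediate consequences.
- The Kantorovich route [3], [4] requires a Lipschitz Jacobian, an analysis of a scalar Newton sequence, and a comparison of the two sequences. None of these appears in Appendix A.
- The two-stage route [7], [8] needs an existence theorem and a local convergence theorem. One must then center the latter at each $x^{(\theta)}$ and check that its ball contains $x^{(0)}$, uniformly in $\theta$. Appendix A is the first stage alone, with the point at which the Jacobian is frozen left free. The second stage and the matching of balls disappear.

The ingredients are classical. Freezing the Jacobian at the center is the usual proof of the inverse function theorem, as in [8]. To our recollection, allowing it to be evaluated at arbitrary nearby points goes back to Bartle [5]. Iterations of varying contractions are treated in [9], and finding a fixed point by minimizing displacement is the standard proof of Edelstein's theorem on compact spaces [10]. Our contribution is to arrange these ideas so that one estimate proves the whole theorem.

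The explicit step size also compares well with the classical one. Given the same data $s$ and $L$, Kantorovich's condition [4, Th. 1] applied to $G$ at $x^{(0)}$ reads $\theta\le s/(2L)$. Equation (4) allows a step that is 20% longer, because it exploits the orthogonality of the corrections to $z$. We make no numerical comparison with the RNN-specific bounds of [2].

The best constant in (4) is not determined here, but it is at most 1. To see this, take $N=2$, $f(v)=[v_2-\|v\|^2/2;\,0]$, $c=[0;1]$, and $x^{(0)}=\mathbf 0$. Then $s=L=1$ and $\Gamma$ is a unit circle, so there is no solution for $\theta>1$.

## Appendix A
## Certified Update

*Proof of Theorem 1:* The matrix $DG(x^{(0)})=[DF(x^{(0)});z^T]$ is invertible, since a vector in its null space is both parallel and orthogonal to $z$. It maps $z$ to $e$. Because $DG$ is continuous at $x^{(0)}$, there is a ball $\mathcal U^*$ of radius $r>0$ about $x^{(0)}$ on which $DG$ is invertible and

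$$\|I-DG(p)^{-1}DG(x)\|\le\tfrac12,\qquad \|DG(p)^{-1}e\|\le2 \tag{6}$$

for all $p,x\in\mathcal U^*$. Indeed, the left-hand sides tend to $0$ and $1$ as $p,x\to x^{(0)}$.

Set $\theta^*=r/4$ and fix $\theta\in[0,\theta^*]$. For each $p\in\mathcal U^*$, define

$$T_p(x)=x-DG(p)^{-1}\bigl(G(x)-\theta e\bigr). \tag{7}$$

Whatever $p$ is, the fixed points of $T_p$ are exactly the solutions of $G(x)=\theta e$. By (6) and the mean value inequality,

$$\|T_p(x)-T_p(y)\|\le\tfrac12\|x-y\|\qquad(x,y\in\mathcal U^*). \tag{8}$$

Since $G(x^{(0)})=\mathbf 0$, (6) also shows that $T_p$ moves the center by at most $2\theta\le r/2$. Hence, every $T_p$ maps $\mathcal U^*$ into itself. Write $T=T_{x^{(0)}}$.

*Existence:* Let $x^{(\theta)}$ minimize $\|T(x)-x\|$ on the compact set $\mathcal U^*$. By (8), the value at $T(x^{(\theta)})$ is at most half the minimum. So the minimum is $0$, and $x^{(\theta)}$ is a solution.

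*Convergence:* Iteration (3) is $y_{n+1}=T_{y_n}(y_n)$, so it is well defined and stays in $\mathcal U^*$. Since $T_{y_n}$ fixes $x^{(\theta)}$, (8) gives $\|y_{n+1}-x^{(\theta)}\|\le\frac12\|y_n-x^{(\theta)}\|$.

*Uniqueness and continuity:* Suppose $x,y\in\mathcal U^*$ satisfy $G(x)=\theta e$ and $G(y)=\theta'e$. Then $x-y=T(x)-T(y)+(\theta-\theta')z$, so (8) gives

$$\|x-y\|\le2|\theta-\theta'|. \tag{9}$$

This proves both uniqueness and continuity. By (2), the inverse of $\theta\mapsto x^{(\theta)}$ on the set in property 3 is $x\mapsto z^T(x-x^{(0)})$. □

## Appendix B
## Explicit Step Sizes

*Proof of Proposition 2:* Translate coordinates so that $x^{(0)}=\mathbf 0$. Put $A=DG(\mathbf 0)$, which is invertible with $Az=e$ as in Appendix A, and let $q(x)=x-A^{-1}G(x)$. Then $q(\mathbf 0)=\mathbf 0$, $Dq(\mathbf 0)=0$, and $DG=A(I-Dq)$.

If $u=A^{-1}[w;0]$, then $u\perp z$ and $DF(\mathbf 0)u=w$, so $\|u\|\le\|w\|/s$. Since the last row of $DG$ is constant, it follows that

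$$\|Dq(x)-Dq(y)\|\le\|DF(x)-DF(y)\|/s. \tag{10}$$

We will also use that $\|B\|\le\kappa<1$ implies $\|(I-B)^{-1}\|\le1/(1-\kappa)$.

*Case a):* By (10), $\|Dq\|\le1/5$ on $\mathcal U^*$. The two expressions in (6) are the norms of

$$(I-Dq(p))^{-1}\bigl(Dq(x)-Dq(p)\bigr)\quad\text{and}\quad(I-Dq(p))^{-1}z.$$

These are at most $\frac54\cdot\frac25=\frac12$ and $\frac54$, respectively. So (6) holds, and the rest of Appendix A applies.

*Case b):* Let $R=s/L$ and fix $\theta\in[0,3R/5]$. By (10), $Dq$ is $(1/R)$-Lipschitz on $\mathcal U^*$. Thus, $\|Dq\|\le3/4$ there, and integration along a segment gives

$$\|q(y)-q(x)-Dq(x)(y-x)\|\le\frac{\|y-x\|^2}{2R}\qquad(x,y\in\mathcal U^*). \tag{11}$$

The last row of $A$ is $z^T$, so $z^TA^{-1}=e^T$ and $z^Tq(x)=0$.

Consider $T(x)=T_{\mathbf 0}(x)=\theta z+q(x)$, which is a $3/4$-contraction on $\mathcal U^*$, and the disk

$$\mathcal D=\{\theta z+w:\ w\perp z,\ \|w\|\le R/5\}.$$

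Every $x\in\mathcal D$ has $\|x\|^2\le2R^2/5$. So $\mathcal D\subset\mathcal U^*$, and (11) gives $\|q(x)\|\le\|x\|^2/(2R)\le R/5$. Hence, $T$ maps $\mathcal D$ into itself, and minimizing displacement as in Appendix A yields a solution $x^{(\theta)}\in\mathcal D$. The argument for (9) applies on all of $\mathcal U^*$, with constant $4$ in place of $2$. This proves properties 1 and 3.

For $p\in\mathcal U^*$, the Newton successor $p^+=T_p(p)$ is defined and satisfies

$$(I-Dq(p))(x^{(\theta)}-p^+)=q(x^{(\theta)})-q(p)-Dq(p)(x^{(\theta)}-p).$$

Using $\|(I-Dq(p))^{-1}\|\le4$ and (11), we obtain

$$\|p^+-x^{(\theta)}\|\le(2/R)\,\|p-x^{(\theta)}\|^2. \tag{12}$$

Moreover, $z^Tp^+=\theta$, because the last component of $G$ is linear. Now let

$$\mathcal K=\{p:\ z^Tp=\theta,\ \|p-x^{(\theta)}\|\le R/5\}.$$

Every $p\in\mathcal K$ has $\|p\|^2\le\theta^2+(2R/5)^2\le13R^2/25<(3R/4)^2$, so $\mathcal K\subset\mathcal U^*$. By (12), a Newton iteration maps $\mathcal K$ into itself and multiplies the error by at most $2/5$. Since $y_1=\theta z\in\mathcal K$, property 2 follows, and (12) gives the quadratic rate. □

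## Appendix C
## Insufficiency of Differentiability

*Proof of Proposition 1:* Take $N=1$, $c=1$, and $x^{(0)}=(0,0)$, and let

$$f(0)=0,\qquad f(v)=v+v^2\bigl(4+3\sin(1/v)\bigr)\quad(v\ne0).$$

Then $f$ is differentiable with $f'(0)=1$. The direction $c$ is regular because $DF=[f',-1]$ never vanishes. Take $z=[1;1]/\sqrt2$.

For $t>0$, the derivative

$$f'(t)=1+2t\bigl(4+3\sin(1/t)\bigr)-3\cos(1/t)$$

is continuous, and its lower and upper limits as $t\to0^+$ are $-2$ and $4$. So there are arbitrarily small $t>0$ with $f'(t)=-1$.

For such a $t$, set $\theta=\sqrt2\,t$. The first iterate is $y_1=\theta z=(t,t)$, which is not a solution because $F(y_1)\ge t^2>0$. The next Newton correction $d$ would have to satisfy both $d_1+d_2=F(y_1)$ and $d_1+d_2=0$, which is impossible. □
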